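# Two Desiderata and One Comparison for Human-Empowerment-Preserving AI: Uniqueness, Stability, and Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Heitzig and Potham proposed a metric of long-term human power as an objective for AI systems. They derive it in five stages from 35 conditions, including independence and continuity at every stage, and settle the first stage by a pragmatic choice. We show that the entire objective follows from monotonicity, invariance under independent backgrounds, and one explicit comparison between two small situations. We do not assume independence, continuity, completeness, or that the objective is computed in stages. The comparison merges six spot checks of independence, none of which can be dropped. A monotone additive metric that misses it by $\delta$ stays within $O(\sqrt\delta)$ of the objective, with a factor that is only logarithmic in the numbers of goals and humans. This rate is optimal.

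## 1 Introduction

An AI system that is meant to protect human power needs a way to measure it, and the people affected need reasons to accept the measure. Heitzig and Potham [2026], henceforth HP, give such reasons in axiomatic form. Their main result, Propositions 1, 2, and 4–6 of their paper, derives a hierarchy of metrics that aggregates over goals, humans, time, and uncertainty.

That derivation assumes the hierarchy in advance and imposes an independence axiom on each stage. Independence is contested in the theories of risk and inequality. It also consists of infinitely many constraints, so one cannot test an implemented objective against all of them. We ask how much of it is needed.

**Related work** HP build on Heitzig and Potham [2025]. Ruiz-Serra et al. [2026] relate their individual-level metric to information-theoretic empowerment, taking its form as given.

The closest mathematical work is by Mu et al. [2024]. They show that a monotone statistic that is additive over independent real risks is a mixture of exponential certainty equivalents, and that full independence leaves only point masses. Whitmeyer [2026] extends the mixture representation to vector risks, using Fritz [2024]. Rubboli et al. [2026] classify conditional entropies, which have two nested levels. Aubrun and Nechita [2011] single out the $\ell_p$ norms by symmetry, multiplicativity, and the full triangle inequality.

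From this literature and Aubrun and Nechita [2009], we take the method of proving dominance after adding a common background. For real-valued statistics on one level of lotteries, our uniqueness result can also be deduced from Mu et al. once our test pair is written down. To our knowledge, the test pairs, the derivation of a whole hierarchy from one comparison, and the stability bound are new.

**Contribution** We strengthen HP's main result in three ways.

First, we derive the whole objective from two desiderata and one comparison, even for incomplete rankings. The staged structure and the discounted capability formula become conclusions.

Second, we prove a sharp bound on how far a metric can be from the objective when it only approximately accepts the comparison.

Third, we identify six spot checks that replace all of HP's independence axioms. For individual power, we obtain their formula from a single instance of independence, without delay invariance.

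Section 2 presents the characterization, Section 3 relates it to HP's axioms, and Section 4 discusses its scope. Proofs are in Appendix A.

## 2 Ranking, Composing, and Pinning Down Human Power

**Framework** Logarithms are to base 2, and $0\in\mathbb N$. We describe the data on which an objective depends by five levels $M_0,\dots,M_4$. Each has a *dominance* preorder $\ge$.

- **Level 0.** A ***prospect*** $c$ is a nonzero, finitely supported measure on $\mathbb N$ of mass at most 1. Here $c(n)$ is the probability that a goal is first attained after $n$ steps. Dominance is pointwise.
- **Level 1.** An ***individual*** is a nonempty finite multiset of prospects, one per reachable goal. We put $x\ge y$ if the members of $y$ can be mapped injectively to members of $x$ that dominate them.
- **Level 2.** A ***population*** is a nonempty finite multiset of individuals. We put $x\ge y$ if the members of $x$ can be mapped injectively to members of $y$ that they dominate.
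- **Level 3.** A ***course*** is a nonempty finite multiset of populations with dates in $\mathbb N$. Dominance is as on level 2, with an injection that preserves dates.
- **Level 4.** A ***situation*** is a finitely supported lottery over courses. We put $x\ge y$ if, under some coupling, the course of $x$ surely dominates that of $y$.

The direction on levels 2 and 3 is HP's disempowerment focus, under which each human and each date adds a burden. A state of a finite acyclic game in their setting defines a situation: draw a trajectory and record the population at each date.

Each level has a ***product*** $xy$. For prospects it is convolution, which describes doing two independent tasks one after the other. For multisets it consists of the products of all pairs of members, with dates added. For lotteries it is the product of independent draws. We write $\oplus$ for multiset union on levels 1–3 and for the fair mixture on levels 0 and 4.

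We identify an object with its singleton on the next level, at date 0 or with probability 1 where applicable. For $t\le0$, the ***numeraire*** $e_t$ is the prospect of immediate attainment with probability $2^t$. It thus belongs to every level, and $e_se_t=e_{s+t}$.

**Task** Let $\theta=(\gamma_h,\zeta,\alpha,\beta,\gamma_r,\kappa)$, where $\gamma_h,\gamma_r\in(0,1)$ and the other entries are positive. We want to characterize the function $v=v_\theta$ of Table 1.

| Object | Value | HP's metric |
|---|---|---|
| prospect $c$ | $\log\sum_n c(n)\gamma_h^n$ | $C=2^v$ |
| individual $x$ | $\frac1\zeta\log\sum_{c\in x}2^{\zeta v(c)}$ | $I=\zeta v$ |
| population $p$ | $-\frac1\alpha\log\sum_{x\in p}2^{-\alpha v(x)}$ | $P=\alpha v$ |
| course $w$ | $-\frac1\beta\log\sum_{(n,p)\in w}\gamma_r^n2^{-\beta v(p)}$ | $T=\beta v$ |
| situation $\ell$ | $-\frac1\kappa\log\mathbb E_{w\sim\ell}2^{-\kappa v(w)}$ | $L=\kappa v$ |

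*Table 1: HP's hierarchy in common units. In their parameters, $\alpha=\xi\zeta$, $\beta=\eta\alpha$, and $\kappa=\rho\beta$.*

The function $v$ respects the identifications above and has $v(e_t)=t$. It is *monotone*, meaning that $x\ge y$ implies $v(x)\ge v(y)$. It is also *additive*, meaning that $v(xy)=v(x)+v(y)$.

### 2.1 Desiderata

Let $\succeq$ be a reflexive and transitive ranking of situations, possibly incomplete.

**(D1)** Monotonicity: If $x\ge y$, then $x\succeq y$.

**(D2)** Background Invariance: For every situation $z$, we have $x\succeq y$ if and only if $xz\succeq yz$.

The product $xz$ is made of shifted copies of $x$. Independence and delay invariance would allow us to exchange such copies one at a time, whereas (D2) only allows us to exchange them all at once. These two desiderata leave much freedom. For example, every sum $v_\theta+v_{\theta'}$ satisfies them.

**Six spot checks** Table 2 lists six pairs with $v_\theta(A_i)=v_\theta(B_i)$. In it,
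$$\sigma=\tfrac1\kappa\log\tfrac{1+2^\kappa}2\in(\tfrac12,1).$$

| $i$ | Level | $A_i$ | $B_i$ |
|---|---|---|---|
| 1 | 0 | sure attainment after one step | $e_{\log\gamma_h}$ |
| 2 | 1 | two goals, each $e_{-1/\zeta}$ | $e_0$ |
| 3 | 2 | two humans, each $e_0$ | $e_{-1/\alpha}$ |
| 4 | 3 | two populations $e_0$, both at date 0 | $e_{-1/\beta}$ |
| 5 | 3 | the population $e_{(\log\gamma_r)/\beta}$ at date 1 | $e_0$ |
| 6 | 4 | $e_0$ or $e_{-1}$, by a fair coin | $e_{-\sigma}$ |

*Table 2: One trade-off per parameter.*

If $A_i\sim B_i$ and $i\le5$, then one application of independence gives the following, with $\oplus$ taken on the level of row $i$.

**(S$i$)** $A_i\oplus B_i\sim B_i\oplus B_i$.

For row 6, put $q=2^\kappa/(1+2^\kappa)$ and define the mixtures
$$X_6=qA_6+(1-q)e_{-1}B_6,\qquad Y_6=qB_6+(1-q)e_{-1}A_6.$$
If $A_6\sim B_6$, then (D2) and two applications of independence give:

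**(S6)** $X_6\sim Y_6$.

**Merging them into one comparison** For $i\le5$, let
$$U_i=(A_i\oplus B_i)^2,\qquad V_i=(A_i\oplus A_i)(B_i\oplus B_i).$$
Put $(X_i,Y_i)=(U_i,V_i)$ for $i=1,2$ and $(X_i,Y_i)=(V_i,U_i)$ for $i=3,4,5$. Finally, let
$$X=\prod_{i=1}^6X_i,\qquad Y=\prod_{i=1}^6Y_i.$$
These two situations depend only on $\theta$. Each has three outcomes, with at most 36 dated populations of at most nine humans, who have at most nine goals each.

**(D3)** Calibration: $Y\succeq X$.

The construction rests on $(a+b)^2\ge4ab$, which is an equality only if $a=b$. The objective $v_\theta$ ties $X$ and $Y$, and the construction makes competing objectives prefer $X$.

### 2.2 Uniqueness

**Proposition 1.** *Suppose $\succeq$ satisfies (D1–3) and is not indifferent between all situations. Then*
$$v_\theta(x)>v_\theta(y)\quad\Longrightarrow\quad x\succ y.$$
*If $\succeq$ is represented by a real-valued function, that function is a strictly increasing transformation of $v_\theta$. Conversely, the ranking by $v_\theta$ satisfies (D1–3).*

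Thus a ranking must treat individuals through $I$, populations through $P$, and trajectories through $T$, although none of these occurs in (D1) or (D2).

The reason is that every strict judgment of $v_\theta$ has a certificate consisting of a dominance relation. Let the ***size*** $S(x)$ be the least $S\ge1$ that bounds all attainment times and dates in $x$, as well as $|v|$ of $x$ and of its constituents on all levels. In a game, the size grows at most linearly in the horizon. It grows at most logarithmically in the number of goals, the number of humans, and the inverse of the least positive attainment probability.

**Proposition 2.** *There is $C=C(\theta)\ge1$ with the following property. Let $x,y$ be situations of size at most $S$ with $v(x)\ge v(y)+\epsilon$, where $0<\epsilon\le S$. Then for every integer $m\ge CS^2/\epsilon$ there is a situation $z$ with*
$$xX^mz\ \ge\ yY^mz.$$

### 2.3 Stability

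An implemented metric will rarely pass a test exactly. The bound on $m$ controls the resulting error.

**Proposition 3.** *Let $\Lambda:M_4\to\mathbb R$ be monotone and additive. Put $\lambda=-\Lambda(e_{-1})$ and $\delta=\Lambda(X)-\Lambda(Y)$. Then $\lambda,\delta\ge0$, and for every situation $x$,*
$$|\Lambda(x)-\lambda v_\theta(x)|\le6C\,S(x)\big(\sqrt{\lambda\delta}+\delta\big).$$
*The order is optimal: there are such metrics with $\lambda=1$ and arbitrarily small $\delta>0$ whose error is at least a fixed positive multiple of $S(x)\sqrt\delta$ on situations of arbitrarily large size.*

*A metric that is monotone and additive only up to an error $\tau$ is uniformly within $\tau$ of one to which this bound applies.*

So, among monotone additive metrics, the three numbers $\Lambda(e_{-1})$, $\Lambda(X)$, and $\Lambda(Y)$ bound the deviation from HP's objective in every situation.

## 3 Consequences for the Original Desiderata

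### 3.1 How Much Independence Is Needed

The parameters need not be chosen in advance, since they can be read off the metric. Call a monotone additive $\Lambda$ ***responsive*** if the following sign conditions hold.

- It is negative on $e_{-1}$, on $A_1$, on $A_3$, and on $A_4$.
- It is positive on an individual with two goals $e_0$, and on the population $e_0$ at date 1.
- It satisfies $\Lambda(e_{-1})<\Lambda(A_6)<\Lambda(e_{-1/2})$.

None of these conditions involves $\theta$.

**Proposition 4.** *For every responsive $\Lambda$, there is exactly one $\theta$ with $\Lambda(A_i)=\Lambda(B_i)$ for $i=1,\dots,6$. The metric $\Lambda$ is a positive multiple of an objective from Table 1 if and only if it satisfies (S1–6) for this $\theta$. Any five of the six checks are insufficient.*

**One level at a time** Call an object ***flat*** if it is a prospect or all its members are numeraires. A flat object on levels 1–4 is a list or lottery of numbers, with dates on level 3. This is the kind of input that HP's stages take.

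**Corollary 4.1.** *Propositions 1 and 2 and the upper bound in Proposition 3 also hold on the flat objects of any one level, with $X,Y$ replaced by the products over that level's rows.*

On level 0, this determines capability up to an increasing transformation. HP's Proposition 1 leaves two functions open at this point. We close that gap by describing a goal through the law of its attainment time and imposing (D1–3).

### 3.2 Individual Power

**Which composition?** HP's proof of their Proposition 2 uses the rule that capabilities multiply under composition. This holds for consecutive tasks. It fails for the simultaneous product in their axiom (I7).

**Proposition 5.** *If both component games in (I7) move at every step, then HP's axioms (C2–4), (I1), (I2), (I4), and (I7) are inconsistent.*

We therefore read (I7) as their proof does.

**(I7′)** $I(xy)=I(x)+I(y)$, where $xy$ lists all products of an entry of the capability vector $x$ with an entry of the capability vector $y$.

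**Keeping coverage** HP also require that some goal is attained in every state, so every capability vector has an entry 1. Their delay invariance (I6) then has no instances, because a discounted vector has no such entry. The next result works on this smaller domain and needs no delay invariance.

**Proposition 6.** *Let $I$ be defined on the finite vectors with entries in $[0,1]$ that have an entry 1. Assume that $I$ is symmetric (I1), continuous and strictly increasing (I2), unaffected by zero entries (I4), and satisfies (I7′). Let $a\in(0,1)$ be the unique number with $I(1,a,a)=I(1,1)$. Then*
$$I(1,1,a,a)\ge I(1,1,1).$$
*Equality holds if and only if $I(x)=I(1,1)\log\sum_kx_k^\zeta$ for all $x$, where $a^\zeta=1/2$.*

The equality is one instance of HP's independence axiom (I3), in which a common entry is changed from 0 to 1. All other instances are redundant. Their reliability preference (I5) then only says that $\zeta>1$, that is, $a>1/2$.

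## 4 Conclusion

Given monotonicity and background invariance, one comparison determines HP's objective, and near agreement with that comparison forces near agreement everywhere. A designer who accepts the two desiderata can therefore concentrate on six concrete questions.

The result has limits. The desiderata range over all situations, including courses with repeated or skipped dates and, outside Proposition 6, individuals with no goal attained at present. On levels 2 and 3, (D2) asks for more than HP's single-human composition axioms. There we exchange assumptions as well as delete them. We also treat only the inequality- and uncertainty-averse branch that HP adopt. It remains open whether a similarly short characterization exists when only courses with one population per date are ranked.

# Technical Appendix

## A Proofs and Related Notes

Constants depend only on $\theta$. We use two classical facts.

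**Pólya's theorem** [Hardy et al., 1952, Theorem 56]. If a real polynomial $f$ is positive on $[0,\infty)$, then $(1+u)^Nf(u)$ has nonnegative coefficients for all large $N$. We recall the use of such multipliers as backgrounds from Turgut [2007].

**A binomial bound.** For integers $M\ge1$ and $|k|\le M$,
$$4^{-M}\binom{2M}{M+k}\ge\frac{2^{-2k^2/M}}{2M+1}.\tag{1}$$
This follows from $\binom nj\ge2^{nH(j/n)}/(n+1)$ [Cover and Thomas, 2006, Theorem 11.1.3] and the bound $H(p)\ge4p(1-p)$ on the binary entropy.

### A.1 Dominance with a Background

In A.1–A.3 we allow prospects of any positive mass, so that $e_t$ exists for all real $t$. Multiplying an object by $e_{-t}$ for large $t$ restores the mass constraint. The extra factor can always be absorbed into the background.

On every level, the product is commutative and associative, has unit $e_0$, and distributes over unions and mixtures. Dominance is preserved by a common factor, and by a union or mixture with a common object. For $x,y\in M_j$, write $x\gtrsim y$ if $xz\ge yz$ for some $z\in M_j$.

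**Lemma 1.**

*(a) The relation $\gtrsim$ is transitive. Such relations can be multiplied, and common factors can be cancelled.*

*(b) If $x^N\ge y^N$ for some $N\ge1$, then $x\gtrsim y$.*

*(c) Suppose $x,y\in M_j$ can be listed as $(p_k)$ and $(p'_k)$, with matching dates or probabilities, such that $p_k\gtrsim p_k'$ in $M_{j-1}$ for all $k$. Then $x\gtrsim y$.*

*Proof.* For (a) and (c), multiply the finitely many backgrounds involved. To cancel a factor, absorb it into the background.

Part (b) is the argument of Duan et al. [2005]. Let $z$ be the union (levels 1–3) or uniform mixture (levels 0 and 4) of the objects $x^iy^{N-1-i}$ for $0\le i<N$. Then $xz$ and $yz$ consist of the same parts, except that $xz$ has $x^N$ where $yz$ has $y^N$. ∎

### A.2 Flat Objects

Let $X^{(j)},Y^{(j)}$ be the products of the $X_i$ and of the $Y_i$ over the rows of level $j$.

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $x,y\in M_j$ be flat and of size at most $S$, with $v(x)\ge v(y)+\epsilon$ and $0<\epsilon\le S$. Then for every integer $m\ge C_0S^2/\epsilon$,*
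$$x\,(X^{(j)})^m\gtrsim y\,(Y^{(j)})^m,$$
*and the background can be chosen flat.*

**Goals, humans, and time**

*Proof for $j\le3$.*

*Encoding.* We encode flat objects as finite measures on $\mathbb R\times\mathbb N$.

- On level 0, a prospect $c$ has mass $c(n)$ at $(0,n)$.
- On level 1, each member $e_t$ contributes unit mass at $(\zeta t,0)$.
- On level 2, each member $e_t$ contributes unit mass at $(-\alpha t,0)$.
- On level 3, each member $e_t$ at date $n$ contributes unit mass at $(-\beta t,n)$.

Products become convolutions. The *weight* of an atom at $(t,n)$ is its mass times $2^t\gamma^n$, where $\gamma=\gamma_h$ on level 0 and $\gamma=\gamma_r$ otherwise. The total weight $W$ is multiplicative. On the four levels it equals $2^v$, $2^{\zeta v}$, $2^{-\alpha v}$, and $2^{-\beta v}$, respectively.

For $i\le5$, the objects $A_i$ and $B_i$ are single atoms of equal weight. Their locations differ by
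$$d_1=(0,1),\qquad d_2=d_3=d_4=(-1,0),\qquad d_5=(\log(1/\gamma_r),1).$$
As measures, $U_i=(A_i+B_i)^2$ and $V_i=4A_iB_i$, except that both are divided by 4 when $i=1$. Let $U,V$ be their products over the one or two rows of level $j$.

Put $(\mu,\nu)=(x,y)$ for $j\le1$ and $(\mu,\nu)=(y,x)$ for $j=2,3$. After rescaling $S$ and $\epsilon$ by constants, we have $W(\mu)\ge2^\epsilon W(\nu)$ and $\epsilon\le S$, and all atoms of $\mu,\nu$ lie in $[-S,S]\times[0,S]$.

*The goal.* For large $N$, we will assign each atom of $(\nu V^m)^N$ to an atom of $(\mu U^m)^N$ with the same second coordinate and a first coordinate at least as large. The total mass assigned to an atom will not exceed its own mass.

On level 0, such an assignment gives pointwise dominance. On levels 1–3, the masses are integers, so it gives an injection between members. In every case it yields
$$\big(x(X^{(j)})^m\big)^N\ge\big(y(Y^{(j)})^m\big)^N.$$
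Lemma 1(b) then finishes the proof, with a flat background.

*The assignment.* Suppose $\mu$ and $\nu$ have at most $r$ atoms each, and put $R=(N+1)^r$. Then $\mu^N$ and $\nu^N$ have at most $R$ atoms each. Choose an atom of $\mu^N$ of weight at least $W(\mu)^N/R$, and call its location $p$. The measure $V^{mN}$ is a single atom, say at $o$ and of weight $w$.

Let $p'$ be the location of an atom of $\nu^N$. There are integers $k_i$, one for each row of level $j$, with
$$p+\sum_ik_id_i-p'\in[0,1)\times\{0\},\qquad|k_i|\le C_1SN,$$
where $C_1\ge1$ is a constant. To find them, first match the second coordinates using $d_1$ or $d_5$, if present. Then adjust the first coordinate using $(-1,0)$. On level 0 all first coordinates are zero, so no adjustment is needed.

Take $m\ge8C_1^2S^2/\epsilon$. Since $\epsilon\le S$, this gives $|k_i|\le mN$. Expand each $(A_i+B_i)^{2mN}$ and keep the term $A_i^{mN+k_i}B_i^{mN-k_i}$. By (1), the atom of $\mu^NU^{mN}$ at $p+o+\sum_ik_id_i$ has weight at least
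$$\frac{w\,W(\mu)^N\,2^{-4C_1^2S^2N/m}}{R\,(2mN+1)^2}\ \ge\ w\,W(\nu)^N\,\frac{2^{\epsilon N/2}}{R\,(2mN+1)^2}.$$
For large $N$, uniformly in $p'$, this is at least $2R\,w\,W(\nu)^N$.

Assign to this atom the atom of $\nu^NV^{mN}$ at $p'+o$, whose weight is at most $w\,W(\nu)^N$. The two first coordinates differ by less than 1. Hence the receiving atom has at least $R$ times the mass of the assigned one. At most $R$ atoms are assigned in total, so no mass is exceeded. ∎

**Uncertainty**

*Proof for $j=4$.* A flat situation is a random numeraire $e_t$. Put $K_a=\frac1a\log\mathbb E2^{at}$ for $a\ne0$, and $K_0=\mathbb Et$. Every $K_a$ is monotone and additive, and $v=K_{-\kappa}$.

*Step 1: the gap of the test pair.* Let $G(a)=K_a(X_6)-K_a(Y_6)$. Write $u=2^{-a}$ and $\hat x(u)=\mathbb Eu^{-t}$. Then $G=\log(\hat Y_6/\hat X_6)/\log u$ for $u\ne1$, and
$$\hat Y_6-\hat X_6=\Big(\frac{1+u}2-u^\sigma\Big)\big((1-q)u-q\big).$$
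The first factor is strictly convex on $(0,\infty)$, with simple zeros at $1$ and $2^\kappa$. The second has a simple zero at $2^\kappa$. So the product has a simple zero at $1$ and a double zero at $2^\kappa$, and elsewhere it has the sign of $u-1$.

Hence $G$ is positive on $\mathbb R$, including at $0$, except for a zero of order exactly two at $-\kappa$. Its limits at $+\infty$ and $-\infty$ are the differences of the largest and of the smallest outcomes. These are $\sigma$ and $1-\sigma$, both positive. With $\Delta=\min\{1,|a+\kappa|\}$, there is therefore a constant $c_1>0$ such that
$$G(a)\ge c_1\Delta^2\quad\text{for all }a\in\mathbb R.$$

*Step 2: a uniform advantage.* If $|t|\le S$, then $|K_a|\le S$. For $a\neq0$, the derivative $\partial_aK_a$ equals $(\mathbb E[t2^{at}]/\mathbb E2^{at}-K_a)/a$, so $|\partial_aK_a|\le2S/|a|$. Together these bounds give $|K_a-K_{-\kappa}|\le C_2S\Delta$ with $C_2=\max\{2,4/\kappa\}$.

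For $m\ge2C_2^2S^2/(c_1\epsilon)$ and all real $a$, it follows that
$$K_a(xX_6^m)-K_a(yY_6^m)\ge\epsilon-2C_2S\Delta+c_1m\Delta^2\ge\epsilon-\frac{C_2^2S^2}{c_1m}\ge\frac\epsilon2.$$

*Step 3: the background.* This step is a finite-support version of a result of Mu et al. [2024]. Round the outcomes of $xX_6^m$ down, and those of $yY_6^m$ up, to multiples of $\omega=\epsilon/6$. The resulting random variables $t,t'$ still satisfy $K_a(t)>K_a(t')$ for all real $a$. So the Laurent polynomial
$$f(u)=\frac{\mathbb Eu^{t/\omega}-\mathbb Eu^{t'/\omega}}{u-1}=\sum_k\big(\Pr(t>k\omega)-\Pr(t'>k\omega)\big)u^k$$
is positive on $(0,\infty)$.

Dividing $f$ by its lowest power of $u$ gives a polynomial that is positive on $[0,\infty)$. By Pólya's theorem, $(1+u)^Nf$ has nonnegative coefficients for some $N$. This says that $t+\omega b$ stochastically dominates $t'+\omega b$, where $b$ is an independent Binomial$(N,\frac12)$ variable. The lottery $e_{\omega b}$ is the required flat background. ∎

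### A.3 The Whole Hierarchy

*Proof of Proposition 2.* Let $\bar X_j=\prod_{i\le j}X^{(i)}$ and $\bar Y_j=\prod_{i\le j}Y^{(i)}$, so that $\bar X_4=X$ and $\bar Y_4=Y$. We prove by induction on $j$ that there is a constant $D_j$ such that
$$x\bar X_j^m\gtrsim y\bar Y_j^m$$
whenever $x,y\in M_j$ have size at most $S$, $v(x)\ge v(y)+\epsilon$, $0<\epsilon\le S$, and $m\ge D_jS^2/\epsilon$.

For $j=0$, this is Lemma 2.

Let $j\ge1$, and put $D_j=\max\{2,36D_{j-1},12C_0\}$. Obtain $x'$ from $x$ by replacing each member $p$ by $e_{v(p)-\epsilon/3}$. Obtain $y'$ from $y$ by replacing each member $p$ by $e_{v(p)+\epsilon/3}$. Both are flat and of size at most $2S$, and
$$v(x')=v(x)-\epsilon/3\ge v(y')+\epsilon/3.$$

Since $m\ge2$, we can write $m=m_1+m_2$ with integers $m_1,m_2\ge m/3$. Apply the induction hypothesis to each member and its replacement, with size bound $2S$ and margin $\epsilon/3$. Lemma 1(c) then gives
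$$x\bar X_{j-1}^{m_1}\gtrsim x'\bar Y_{j-1}^{m_1},\qquad y'\bar X_{j-1}^{m_2}\gtrsim y\bar Y_{j-1}^{m_2}.$$
Lemma 2 gives
$$x'(X^{(j)})^m\gtrsim y'(Y^{(j)})^m.$$
Multiplying these three relations and cancelling $x'y'$ completes the induction. Take $C=D_4$. ∎

### A.4 Uniqueness and Stability

*Proof of Proposition 1.* Suppose $v(x)>v(y)$, and take $m,z$ from Proposition 2. By (D2), (D3), and transitivity, $Y^m\succeq X^m$. Hence (D1) and (D2) give
$$xX^mz\succeq yY^mz\succeq yX^mz.$$
Cancelling $X^mz$ by (D2) yields $x\succeq y$.

Suppose also $y\succeq x$. For small $\epsilon>0$ we have $v(xe_{-\epsilon})>v(y)$, so $xe_{-\epsilon}\succeq y\succeq x$. By (D2), $e_{-\epsilon}\succeq e_0$, and thus $e_{-n\epsilon}\succeq e_0$ for all $n$. For any situations $w,w'$ and large $n$, we then have $w\succeq w'e_{-n\epsilon}\succeq w'$. This contradicts the assumption that not all situations are indifferent. Hence $x\succ y$.

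Now let a real function $\Lambda$ represent $\succeq$. Suppose $v(x)=v(y)$ but $\Lambda(x)>\Lambda(y)$. The intervals $(\Lambda(ye_t),\Lambda(xe_t))$ for $t\le0$ are nonempty by (D2). They are pairwise disjoint by the first part. There cannot be uncountably many such intervals, so $\Lambda$ is a strictly increasing function of $v$.

Conversely, $v$ is monotone and additive. For $i\le5$, equal weights of $A_i$ and $B_i$ give $v(U_i)=v(V_i)$. For row 6, we have $G(-\kappa)=0$. Thus $v(X)=v(Y)$. ∎

*Proof of Proposition 3.* The function $t\mapsto\Lambda(e_t)$ is additive and nondecreasing on $t\le0$. Hence $\lambda\ge0$ and $\Lambda(e_t)=\lambda t$.

Let $S=S(x)$ and $0<\epsilon\le S$. Apply the statement proved in A.3 to the pairs $(x,e_{v(x)-\epsilon})$ and $(e_{v(x)+\epsilon},x)$, which have size at most $2S$. Multiply by a small numeraire to restore the mass constraint, and apply $\Lambda$. The backgrounds cancel, leaving
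$$|\Lambda(x)-\lambda v(x)|\le\lambda\epsilon+m\delta\qquad\text{for all integers }m\ge4CS^2/\epsilon.$$
Letting $m\to\infty$ shows that $\delta\ge0$. The least admissible $m$ gives the bound $\lambda\epsilon+5CS^2\delta/\epsilon$. The claim now follows in three cases:

- If $\delta=0$, let $\epsilon\to0$.
- If $0<\delta\le\lambda$, take $\epsilon=S\sqrt{\delta/\lambda}$.
- If $\delta>\lambda$, take $\epsilon=S$.

For optimality, let $\Lambda=v_{\theta'}$, where $\theta'$ has $\zeta'\ne\zeta$ in place of $\zeta$ and otherwise equals $\theta$. Then $\lambda=1$. All rows except row 2 remain tied, since their individuals have one goal each. With $b=2^{1-\zeta'/\zeta}$,
$$\delta=\frac1{\zeta'}\log\frac{(1+b)^2}{4b}=\Theta\big((\zeta'-\zeta)^2\big)\qquad(\zeta'\to\zeta).$$
An individual with $2^n$ goals $e_0$ has size $n/\zeta$ for $n\ge\zeta$. The error there is $n|1/\zeta'-1/\zeta|=\Theta(S\sqrt\delta)$.

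The last claim follows by the argument of Hyers [1941]. Suppose that $|\Lambda(xy)-\Lambda(x)-\Lambda(y)|\le\tau$ always, and that $x\ge y$ implies $\Lambda(x)\ge\Lambda(y)-\tau$. Consecutive terms of the sequence $2^{-n}\Lambda(x^{2^n})$ differ by at most $2^{-n-1}\tau$. Its limit therefore exists and is within $\tau$ of $\Lambda(x)$. Applying the two assumptions to $2^n$-th powers shows that the limit is additive and monotone. ∎

### A.5 Consequences for the Original Desiderata

*Proof of Proposition 4.* As above, $\Lambda(e_t)=\lambda t$, and now $\lambda>0$. By additivity, the six equations $\Lambda(A_i)=\Lambda(B_i)$ determine, respectively,
$$\log\gamma_h,\quad1/\zeta,\quad1/\alpha,\quad1/\beta,\quad(\log\gamma_r)/\beta,\quad\sigma.\tag{2}$$
The sign conditions put these numbers in the required ranges. The map $\kappa\mapsto\sigma$ is an increasing bijection from $(0,\infty)$ to $(\frac12,1)$. So $\theta$ exists and is unique.

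Let $i\le5$. Since $A_i\oplus A_i=A_i(e_0\oplus e_0)$, and likewise for $B_i$, we have $\Lambda(A_i\oplus A_i)=\Lambda(B_i\oplus B_i)$. Hence (S$i$) gives
$$\Lambda(U_i)=2\Lambda(B_i\oplus B_i)=\Lambda(V_i).$$
Together with (S6), this yields $\delta=0$, so $\Lambda=\lambda v_\theta$ by Proposition 3. Conversely, a positive multiple of $v_{\theta^*}$ has $\theta=\theta^*$ and passes all six checks.

Finally, fix $i$. Choose $\theta',\theta''$ whose coordinates (2) differ exactly in position $i$, and let $\Lambda=v_{\theta'}+v_{\theta''}$. This metric is responsive, and the coordinates of its $\theta$ are the averages of those of $\theta'$ and $\theta''$. The other five rows are the same for all three parameter vectors. Both summands pass those five checks, so $\Lambda$ does too.

In row $i$, both summands strictly prefer $X_i$ to $Y_i$. For $i\le5$, this holds because each gives $A_i$ and $B_i$ unequal weights $a,b$, so that $(a+b)^2>4ab$. For $i=6$, it holds because $G$ is positive away from $-\kappa$. Thus (S$i$) fails, and $\Lambda$ is not a multiple of an objective from Table 1. ∎

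*Proof of Corollary 4.1.* The flat objects of one level are closed under products and contain the numeraires and that level's test pair. Use Lemma 2 in place of Proposition 2 in the arguments of A.4. ∎

*Proof of Proposition 5.* Consider a game with one deterministic move $s\to s'$ and the goals $\{s\}$ and $\{s'\}$. By (C2) and (C3), the capabilities at $s$ are $(1,c)$ with $c>0$.

The simultaneous square of this game moves from $(s,s)$ to $(s',s')$. The two mixed goals are unreachable. By (C4), the capabilities at $(s,s)$ are therefore $(1,0,0,c)$. Now (I1), (I4), and (I7) give $I(1,c)=2I(1,c)$, so $I(1,c)=0$.

Squaring a game with one state and one goal likewise gives $I(1)=0$. But (I2) and (I4) require $I(1,c)>I(1,0)=I(1)$. ∎

*Proof of Proposition 6.* The number $a$ exists and is unique by (I2), since $I(1,0,0)<I(1,1)<I(1,1,1)$.

Discard zero entries. For $s\in[0,\infty)$, put $p_x(s)=\sum_kx_k^s$, and let $p_x(\infty)$ be the number of entries equal to 1. Because $x$ has an entry 1, the function $p_x$ is positive and continuous on $[0,\infty]$. Also $p_{xy}=p_xp_y$.

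*Claim: if $p_x>p_y$ on $[0,\infty]$, then $I(x)\ge I(y)$.*

Round the entries of $x$ down, and those of $y$ up, to powers of some $b\in(0,1)$. As $b\to1$, entries equal to 1 stay fixed and the others converge inside $(0,1)$. The rounded power sums therefore converge uniformly on $[0,\infty]$. By monotonicity, we may thus assume that all entries are powers of $b$.

With $u=b^s$, the difference $f=p_x-p_y$ is an integer polynomial in $u$ that is positive on $[0,1]$. Choose an integer $K\ge1$ with $Kf>1$ on a neighborhood of $[0,1]$. Then choose $M$ so large that $Kf+u^M-1>0$ on $[0,\infty)$. By Pólya's theorem, $(1+u)^N(Kf+u^M-1)$ has nonnegative coefficients for some $N$.

Let $z=(1,b)^N$, and let $z'$ consist of $K$ copies of $z$. In terms of multisets, we have shown
$$xz'\oplus b^Mz\ \supseteq\ yz'\oplus z.$$
Above any threshold, $b^Mz$ has at most as many entries as $z$. Hence $xz'$ has at least as many entries as $yz'$ above every threshold. Sorting and matching entries gives $I(xz')\ge I(yz')$. Since $z'$ has an entry 1, (I7′) proves the claim.

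Now suppose $I(1,1,a,a)\le I(1,1,1)$, and put
$$X'=(1,1,a,a)^3(1,1)^2,\qquad Y'=(1,a,a)^2(1,1,1)^3.$$
Then $I(X')\le I(Y')$. With $t=2a^s$,
$$p_{X'}-p_{Y'}=4(2+t)^3-27(1+t)^2=(t-1)^2(4t+5).$$
This is positive on $[0,\infty]$ except at $s=\zeta$, where it vanishes.

If $p_x(\zeta)>p_y(\zeta)$, then $p_x>p_y$ near $\zeta$. On the compact remainder of $[0,\infty]$, the ratio $p_{X'}/p_{Y'}$ is bounded below by a number greater than 1. So $p_xp_{X'}^m>p_yp_{Y'}^m$ everywhere for large $m$. The claim gives $I(x)+mI(X')\ge I(y)+mI(Y')$, and hence $I(x)\ge I(y)$.

Apply this to $x^N$ and $(1,1)^k$, in both orders, and let $k/N$ approach $\log p_x(\zeta)$. We obtain $I(x)=I(1,1)\log p_x(\zeta)$. This formula gives $I(1,1,a,a)=I(1,1,1)$. So the supposed inequality can hold only with equality, and equality is equivalent to the formula. ∎
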